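\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Minimaxity and Admissibility of Bayesian Neural Network Regression\\ Begin at the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian neural network evaluated at one input can be made minimax and admissible by a hyperprior on its output variance. We determine when this remains possible in regression, where the network is evaluated at $n$ inputs. For ReLU networks of finite width it is impossible as soon as $n\ge2$, and heavy-tailed hyperpriors make the maximum risk infinite. For wide tanh networks we find the exact threshold. If the limiting covariance $\bar\Sigma$ of the $N$ outputs has $\lambda_{\min}(\bar\Sigma)\tr\bar\Sigma^{-1}>N/2+1$, an explicit hyperprior gives a minimax and admissible posterior mean. Below this value no hyperprior does. We deduce that depth makes such a rule available for every design if and only if the network is at or beyond the edge of chaos. For inputs at mutual distance at least $\eps$, the necessary and sufficient depth is of order $\log(1/\eps)$ in the chaotic phase and of order $\eps^{-2}$ on the edge. In the ordered phase no depth suffices.
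\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) is specified by a distribution on its weights, but it acts on data through the distribution this induces on functions. Two bodies of theory describe that distribution. The first shows that wide networks are close to Gaussian processes \cite{neal,matthews}. At large depth their kernels have an ordered and a chaotic phase, separated by the \emph{edge of chaos} \cite{poole,schoenholz,hayou,xiao}, and this boundary is used to choose initializations for gradient descent. The second gives posterior contraction rates as the sample size grows \cite{polson,egels}. Neither says whether the posterior mean is a sound decision rule for a given sample.

Coulson and Wells \cite{cw} raised this question. They evaluate a ReLU network with $p$ outputs at a single input and use the result as a prior for a normal mean. With fixed scales the Bayes rule is not minimax. With a Beta-prime law for the effective output variance it is minimax and admissible when $p\ge5$. At a single input, however, the prior is spherical. Their hyperprior absorbs the hidden layers and leaves a prior of Strawderman \cite{straw}, so the architecture plays no part in the positive result.

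This paper treats regression, where the network relates its values at different inputs through a random covariance matrix. The classical tools then face two obstacles. Stein's sufficient condition for minimaxity, superharmonicity of the square root of the marginal \cite{stein,fsw}, is not preserved by mixing. It is also not necessary, so its failure rules out nothing. We overcome both obstacles and find that the architecture decides the answer.

First, no hyperprior on the output scale makes a finite ReLU network minimax at two or more inputs (Theorem \ref{t:relu}). Second, for wide tanh networks, one spectral quantity decides whether any hyperprior, proper or improper, gives a minimax and admissible rule (Corollary \ref{c:crit}). Third, let $\chi$ be the usual order parameter, equal to $1$ on the edge of chaos. For depth $d$ and inputs at mutual distance at least $\eps$, the outcome is governed by
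\[
\eps^2(1+\chi+\dots+\chi^{d-1}).
\]
When this number is large, a single hyperprior works for all such designs. When it is small, there is a design for which none works (Theorem \ref{t:main}). The edge of chaos is thus also a boundary in finite-sample decision theory. In the positive results the weights keep their independent Gaussian prior, the scale is independent of them, and the width is finite.

Ratios of a trace to a largest eigenvalue are familiar from non-spherical shrinkage \cite{bock,berger}, and minimax hierarchical and ridge estimators are studied in \cite{casella,br,ms}. The covariance structure in those works is deterministic. Bhagwat, Strawderman and George \cite{bsg} recently obtained proper Bayes minimax rules from finite mixtures of translated spherical priors. Here the mixture is over covariance matrices with unbounded condition numbers, and we prove a matching converse over all hyperpriors. The large-depth limits of the kernel are known \cite{poole,schoenholz,hayou,xiao}. We prove the versions that we need, which are uniform over designs.

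The rest of Section 1 sets up the problem. Section 2 treats ReLU networks, Section 3 gives the spectral criterion, and Section 4 derives the phase transition. Section 5 gives a high-dimensional example in which the minimax rule has risk far below the minimax value. The main text indicates each argument, and the Supplementary Material contains complete proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\preceq$ for the semidefinite order. The centered normal density with covariance $V$ is $\cN(\cdot\,;V)$. The letter $Z$ denotes a standard normal variable or vector, and $\one$ is the vector of ones. Unnumbered positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Decision problem}
A \emph{design} consists of $n\ge2$ distinct points $x_1,\dots,x_n$ in the closed unit ball of $\R^{n_0}$. It is \emph{$\eps$-separated} if $\|x_i-x_j\|\ge\eps$ for $i\ne j$, where $0<\eps\le1$. At each point we observe an unknown $f(x_i)\in\R^p$ in standard Gaussian noise. With $N=np$ and $\theta=(f(x_i))_{i\le n}$,
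\[
Y\sim N_N(\theta,I),\qquad R(\theta,\delta)=\E_\theta\|\delta(Y)-\theta\|^2,\qquad\theta\in\R^N.
\]
A rule is minimax if and only if its risk never exceeds $N$. It is admissible if no rule has risk at most as large everywhere and smaller somewhere.

A prior with marginal density $m$ has posterior mean $\delta(y)=y+\nabla\log m(y)$. Stein's identity \cite{stein} gives
\begin{equation}\label{e:sure}
R(\theta,\delta)-N=\E_\theta\big[2\Delta\log m+\|\nabla\log m\|^2\big]
=\E_\theta\Big[\frac{2\Delta m}{m}-\frac{\|\nabla m\|^2}{m^2}\Big].
\end{equation}
We use two consequences of Brown's radial tests \cite[Theorems 5.1.1, 6.4.3, 6.4.4]{brown}.
\begin{itemize}
\item[(B1)] If $\nabla\log m$ is bounded and $m(y)\le C\|y\|^{2-N}$ for large $\|y\|$, then $\delta$ is admissible.
\item[(B2)] If $m(y)\ge c\|y\|^{-2a}$ for large $\|y\|$, with $2a<N-2$, then $\delta$ is inadmissible.
\end{itemize}

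\subsection{Prior}
Fix an activation $\phi$, scales $\sigma_w>0$ and $\sigma_b\ge0$, a depth $d\ge2$, and hidden widths $n_1,\dots,n_{d-1}$ with minimum $w$. Put $n_d=p$ and
\[
h_1(x)=\sigma_wW_1x+\sigma_bb_1,\qquad
h_{\ell+1}(x)=\sigma_wn_\ell^{-1/2}W_{\ell+1}\phi(h_\ell(x))+\sigma_bb_{\ell+1},
\]
where all entries of the $W_\ell$ and $b_\ell$ are independent standard normal variables. The prior is
\[
\theta=\sqrt S\,\xi,\qquad \xi=(h_d(x_i))_{i\le n},\qquad S\sim H\text{ independent of }\xi .
\]
For ReLU networks without biases, homogeneity shows that this covers every joint hyperprior on the layer scales that is independent of the standardized weights.

Given the earlier layers, the units of layer $\ell$, evaluated on the design, are independent $N_n(0,K_\ell)$ vectors. Here
\[
K_1(i,j)=\sigma_b^2+\sigma_w^2x_i^\top x_j,\qquad
K_{\ell+1}(i,j)=\sigma_b^2+\frac{\sigma_w^2}{n_\ell}\phi(h_\ell(x_i))^\top\phi(h_\ell(x_j)).
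\]
With $\Sigma=K_d\otimes I_p$, the marginal is therefore
\begin{equation}\label{e:m}
m(y)=\int\E\,\cN(y;I+s\Sigma)\,H(ds).
\end{equation}
A \emph{hyperprior} is any nonzero measure $H$ on $[0,\infty)$ with $m(0)<\infty$. It is \emph{proper} if it is finite, and we then normalize it when convenient. We write $\delta_H$ for the posterior mean. The covariances in \eqref{e:m} dominate $I$, so $\|\nabla\log m\|\le\|y\|$ and $\|\nabla^2\log m\|\le1+\|y\|^2$. These bounds justify \eqref{e:sure}.

The infinite-width kernels are $\bar K_1=K_1$ and $\bar K_{\ell+1}=\Psi(\bar K_\ell)$, where
\[
\Psi(K)(i,j)=\sigma_b^2+\sigma_w^2\,\E\,\phi(z_i)\phi(z_j),\qquad z\sim N_n(0,K).
\]

\section{A ReLU network at two or more inputs is not minimax}

To exclude all hyperpriors we need a necessary condition for minimaxity. Stein's condition becomes necessary once the logarithm of the marginal is smoothed.

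\begin{lemma}\label{l:nec}
Let $m$ be given by \eqref{e:m} for any random positive semidefinite $\Sigma$. Put $L(\theta)=\E_\theta\log m(Y)$, and let $\log G(r)$ be the mean of $L$ over the sphere $\|\theta\|=r$.
\begin{itemize}
\item[(a)] $\|\nabla\log m(y)\|^2\le2N\,R(y,\delta_H)$ for all $y$.
\item[(b)] If $\delta_H$ is minimax, then $e^{L/2}$ is superharmonic and $r^{2N}G(r)$ is nondecreasing.
\end{itemize}
\end{lemma}

Part (a) is a quantitative form of an observation of Brown \cite{brown}. Part (b) comes from Jensen's inequality in \eqref{e:sure}.

\begin{theorem}\label{t:relu}
Let $\phi$ be the ReLU, and let the design, depth, widths and output dimension be arbitrary. Let $H$ be any hyperprior, assumed proper in the single case $d=2$, $\sigma_b=0$. Then $\delta_H$ is not minimax. If $\int(1+s)^kH(ds)=\infty$ for some $k$, then
\[
\sup_\theta R(\theta,\delta_H)=\infty .
\]
\end{theorem}

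Light tails are excluded by Lemma \ref{l:nec}(b). Heavy tails fail for another reason. Inactive units put prior mass on a hyperplane, and a heavy-tailed scale spreads the remaining mass so thinly that, far from the origin, the hyperplane dominates its surroundings. The rule then projects onto it from arbitrarily far away. The effect resembles the unbounded risk of Hodges-type estimators \cite{lp}.

For proper $H$ the proof uses only that $\xi$ is conditionally centered Gaussian, has all moments, and gives positive mass to the nonzero points of a hyperplane through the origin. These properties survive deleting the atom at zero and dividing $\xi$ by $(\tr K_d)^{1/2}$, which is the analogue of the construction in \cite{cw}. So the Beta-prime hyperprior, which gives maximum risk $p$ at one input, gives infinite maximum risk at two. For scalar outputs it does not help to discard the whole singular part of the prior.

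\begin{theorem}\label{t:relu2}
Let $\phi$ be the ReLU, $p=1$, $\sigma_b>0$ and $n_{d-1}\ge n-1$. Condition the weights on the event that $K_d$ is nonsingular. Then no proper hyperprior gives a minimax rule.
\end{theorem}

Here a barely active unit creates a logarithmic ridge along a hyperplane, which a superharmonic function cannot have.

\section{A sharp criterion for a minimax and admissible hyperprior}

In this section $\Sigma$ is any random positive definite $N\times N$ matrix. We compare it with a fixed positive definite $\bar\Sigma$, whose least eigenvalue is $\lambda$. Define
\[
D=\lambda\tr\bar\Sigma^{-1}\in[1,N],\qquad
\kappa=\min\{k\ge1:k^{-1}\bar\Sigma\preceq\Sigma\preceq k\bar\Sigma\},\qquad
\eta=\E[(\kappa-1)\kappa^{2N}].
\]
Thus $D$ counts the eigenvalues near the bottom of the spectrum. For $a>0$ let
\begin{equation}\label{e:H}
H_a(ds)=\det(I+s\bar\Sigma)^{1/2}(1+\lambda s)^{-a-1}\,ds .
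\end{equation}
This measure is finite exactly when $a>N/2$. For $\bar\Sigma=I$ and $a=N-2$ it is the Beta-prime hyperprior of \cite{cw}. Let $\bar u(y)$ be the posterior mean of $(1+\lambda S)^{-1}$ under $H_a$ in the model with $\Sigma=\bar\Sigma$.

\begin{theorem}\label{t:suff}
There is an absolute constant $C_0\ge1$ such that, if $a>0$ and $C_0N^2\eta\le D-a-2$, then
\[
R(\theta,\delta_{H_a})\le N-\{2(D-a-2)-C_0N^2\eta\}\,\E_\theta\bar u(Y)\quad\text{for all }\theta.
\]
In particular $\delta_{H_a}$ is minimax. It is also admissible if $a\ge N/2-1$.
\end{theorem}

The determinant in \eqref{e:H} cancels the Gaussian normalization and leaves an exponent that is convex in $(1+\lambda s)^{-1}$. Two integrations by parts then settle the case $\Sigma=\bar\Sigma$. Convexity also lets a change of scale absorb a change of covariance, uniformly in $y$. This is why a moment of $\kappa$ controls the mixture.

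For the converse, call a sequence $\Sigma_j$ \emph{regular} if the associated $\kappa_j$ satisfy $\E\kappa_j^M\to1$ for every $M\ge1$.

\begin{theorem}\label{t:conv}
Let $\Sigma_j$ be regular and let $a>\max(D-2,0)$. There is $j_0$ such that, for $j\ge j_0$, every hyperprior with a minimax rule satisfies $\liminf_{\|y\|\to\infty}\|y\|^{2a}m(y)>0$.
\end{theorem}

No regularity is assumed of the hyperprior. Lemma \ref{l:nec} supplies the compactness needed to rescale the marginal at infinity. The square root of any limit is superharmonic, and along a bottom eigenvector of $\bar\Sigma$ it obeys the radial Laplace inequality in dimension $D$.

\begin{corollary}\label{c:crit}
Let $N\ge3$ and let $\Sigma_j$ be regular. The following hold for all large $j$.
\begin{itemize}
\item[(a)] Some hyperprior gives a minimax and admissible rule if $D>N/2+1$, and none does if $D<N/2+1$.
\item[(b)] Some proper hyperprior gives a minimax rule if $D>N/2+2$, and none does if $D<N/2+2$.
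\end{itemize}
For the Gaussian process prior $\Sigma=\bar\Sigma$, a hyperprior as in (a) exists if and only if $D\ge N/2+1$.
\end{corollary}

When $\bar\Sigma=I$, the condition in (b) is Strawderman's $N\ge5$. The criterion also shows that the infinite-width limit can mislead. For orthonormal inputs the limiting ReLU kernel is equicorrelated, so $D\ge p(n-1)$. If $p(n-2)>4$, the Gaussian process is then minimax under a proper $H_a$. Under the same hyperprior, every finite ReLU network has infinite maximum risk.

\section{Minimaxity and admissibility of deep tanh networks}

From now on $\phi=\tanh$ and $\sigma_b>0$. Following \cite{poole}, let $q_*$ be the unique solution of $q=\sigma_b^2+\sigma_w^2\E\phi(\sqrt qZ)^2$, and put
\[
\chi=\sigma_w^2\,\E\phi'(\sqrt{q_*}Z)^2,\qquad \Gamma_d=1+\chi+\dots+\chi^{d-1}.
\]
The network is ordered if $\chi<1$, on the edge of chaos if $\chi=1$, and chaotic if $\chi>1$.

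\subsection{The phase transition}

\begin{theorem}\label{t:main}
Let $p(n-2)>2$; for scalar outputs this means $n\ge5$. There are constants $C_1=C_1(\sigma_w,\sigma_b)$ and $c_1=c_1(\sigma_w,\sigma_b,n)>0$ with the following properties.
\begin{itemize}
\item[(a)] Suppose $\eps^2\Gamma_d\ge N^{C_1}$. There is a hyperprior of the form \eqref{e:H}, depending only on $(n,p,d,\sigma_w,\sigma_b)$, whose rule is minimax and admissible for every $\eps$-separated design and all widths $w\ge C_1^dN^9$. It is proper if $p(n-2)>4$.
\item[(b)] Suppose $\eps^2\Gamma_d\le c_1$. There is an $\eps$-separated design, not depending on $d$, such that for all large $w$ no hyperprior gives a minimax and admissible rule.
\end{itemize}
\end{theorem}

Since $\Gamma_d$ is bounded, linear or exponential in $d$ according to the phase, the next statement follows at once.

\begin{corollary}
Fix $n,p$ with $p(n-2)>2$. Every design admits a minimax and admissible rule at all large depths, once the widths are large enough, if and only if $\chi\ge1$. As $\eps\to0$, the depth needed to cover all $\eps$-separated designs is
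\[
\frac{2\log(1/\eps)}{\log\chi}+O(1)\quad\text{if }\chi>1,\qquad
\asymp\eps^{-2}\quad\text{if }\chi=1,\qquad
\infty\quad\text{if }\chi<1.
\]
\end{corollary}

In the chaotic phase, Theorem \ref{t:main}(a) applies to networks of depth $O(\log(N/\eps))$ and width polynomial in $N/\eps$, whatever the input dimension.

\subsection{The kernel at large depth and at finite width}

The proof combines Section 3 with two lemmas, whose constants depend only on $(\sigma_w,\sigma_b)$ unless indicated. For $0\le t\le q_*$ put $T(t)=\frac12\sigma_w^2\E\{\phi(z)-\phi(z')\}^2$, where $z,z'$ are centered Gaussian with variance $q_*$ and covariance $q_*-t$. If $\chi>1$, let $t_d$ be the positive fixed point of $T$. If $\chi=1$, let $t_d=1/(\gamma d)$, where $\gamma=-T''(0)/2$. Set
\[
K^\circ=(q_*-t_d)\one\one^\top+t_dI_n .
\]
The hyperprior in Theorem \ref{t:main}(a) is $H_a$ for $\bar\Sigma=K^\circ\otimes I_p$, with $a=N/2+1/4$ if $p(n-2)>4$ and $a=N/2-1$ otherwise.

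\begin{lemma}\label{l:depth}
(a) If $\chi\ge1$ and $\eps^2\Gamma_d\ge C$, every $\eps$-separated design satisfies
\[
\|\bar K_d-K^\circ\|_{\max}\le Ct_d(\eps^2\Gamma_d)^{-c}.
\]
(b) Let $\chi$ be arbitrary, $\|v\|=1$ and $\eps\le1/n$. Take $x_i=iv/n$ for $i<n$ and $x_n=x_1-\eps v$. The ratio of the smallest to the second smallest eigenvalue of $\bar K_d$ is at most $C(n)\eps^2\Gamma_d$.
\end{lemma}

Up to summable errors, the map $T$ bounds pairwise distances from above and the least eigenvalue from below. The ratio of any two of its nonzero orbits tends to one when $\chi\ge1$, so depth flattens the bottom of the spectrum. When $\chi<1$, a close pair of inputs stays relatively close forever and produces one isolated small eigenvalue.

\begin{lemma}\label{l:width}
For every $\eps$-separated design, $\bar K_d$ is positive definite, and for $v>0$ and $M\ge1$,
\begin{align*}
\Prob(\|K_d-\bar K_d\|_{\max}>C^dv)&\le2dn^2e^{-wv^2/2},\\
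\E\,\lambda_{\min}(K_d)^{-M}&\le(C^d/\eps^2)^{n^2M}\qquad\text{if }w\ge5n^2M.
\end{align*}
Hence $K_d\otimes I_p$ is regular, relative to $\bar K_d\otimes I_p$, along any sequence with $w\to\infty$.
\end{lemma}

The negative moments are what distinguish tanh from ReLU. We obtain them from the addition formula, which makes each feature a rational function of the hyperbolic tangent of its bias. By this lemma, Corollary \ref{c:crit} applies to wide tanh networks of any depth on any design.

\section{A high-dimensional example}

The rule $\delta(y)=y$ is already minimax, so it matters that our rules improve on it substantially.

\begin{lemma}\label{l:gain}
In Theorem \ref{t:suff}, let $a=N/2+1/4$, $D\ge N/2+5/2$ and $C_0N^2\eta\le1/4$. Then
\[
R(\theta,\delta_{H_a})\le12N\Big(\frac{N-D+1+\lambda\,\theta^\top\bar\Sigma^{-1}\theta}{N}\Big)^{1/3}.
\]
\end{lemma}

For $K^\circ$ we have $N-D\le p$, so the gain is large for nearly constant regression functions. In high dimension the bottom of the spectrum is already flat at small depth, and the network can learn nonconstant functions while remaining minimax.

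\begin{theorem}\label{t:high}
Let $p=1$, and fix $d\ge2$, $\sigma_w,\sigma_b>0$ and $\psi>2$. Draw the inputs independently and uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$, with $n\to\infty$ and $n/n_0\to\psi$. With probability tending to one there is a proper hyperprior such that, for all large $w$, the rule is minimax and admissible and
\[
R(\theta,\delta_H)\le Cn\psi^{-1/3}\quad\text{whenever }f(x)=\beta^\top x,\ \|\beta\|^2\le n_0 .
\]
Here $C$ depends only on $(d,\sigma_w,\sigma_b)$.
\end{theorem}

\section{Conclusion}

In regression, a heavy-tailed scale is not enough to make a BNN minimax. Inactive units defeat it in every finite ReLU network, although in wide networks the excess risk may appear only at very large signals. For wide tanh networks, about half of the spectrum must lie near its bottom, in the sense measured by $D$. Depth produces this for every design exactly when $\chi\ge1$. It does so by erasing the geometry of the inputs, and Corollary \ref{c:crit} shows that a largely flat spectrum is the unavoidable price of admissible minimaxity.

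Our results concern known noise variance and loss at the design points. For tanh networks we have kept the hidden scales fixed. The width bound in Theorem \ref{t:main}(a) is not optimized, and the width in part (b) is not explicit. Random hidden scales and Kullback--Leibler prediction remain to be studied.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\part*{Supplementary Material}

\section{Proofs of Section 2}

We use the following fact twice.
\begin{itemize}
\item[(F)] Suppose $g>0$, $g'\le0$ and $g''+(D-1)g'/r\le0$ on $(0,\infty)$. Then $r^ag(r)$ is nondecreasing for every $a>0$ with $a\ge D-2$.
\end{itemize}
Indeed, the inequality persists with $a+2$ in place of $D$, and then says that $g$ is concave in $t=r^{-a}$. A positive concave function of $t\in(0,\infty)$, divided by $t$, is nonincreasing in $t$.

\subsection{Proof of Lemma \ref{l:nec}}
\begin{proof}
(a) The rule $\delta=\delta_H$ is the gradient of the convex function $\log m(y)+\|y\|^2/2$. Hence $z^\top\{\delta(y+z)-y\}\ge z^\top\nabla\log m(y)$ for all $z$, and
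\[
R(y,\delta)\ge\E\big(Z^\top\nabla\log m(y)/\|Z\|\big)_+^2=\|\nabla\log m(y)\|^2/(2N).
\]

(b) Derivatives commute with Gaussian smoothing. By \eqref{e:sure} and Jensen's inequality,
\[
0\ge R(\theta,\delta)-N\ge2\Delta L+\|\nabla L\|^2=4e^{-L/2}\Delta e^{L/2}.
\]
The expression $2\Delta L+\|\nabla L\|^2$ is convex in $L$, so it is also nonpositive for the rotational average $\log G$. Thus $g=\sqrt G$ satisfies $(r^{N-1}g')'\le0$. It is smooth at the origin, so $g'\le0$. Apply (F) with $D=a=N$.
\end{proof}

\subsection{Proof of Theorem \ref{t:relu}}
\begin{proof}
\emph{Step 1: a hyperplane.} We find a unit vector $e$ with $\Prob(e^\top\xi=0,\ \xi\ne0)>0$.

If $\sigma_b>0$, the last hidden layer is inactive on the whole design with positive probability, and then $\xi=\sigma_b\one\otimes b_d$. Take $e\perp\one\otimes\R^p$.

If $\sigma_b=0$, label the inputs so that $x_1\ne0$. If $x_2=tx_1$ with $t\ge0$, then $h_d(x_2)=th_d(x_1)$ always, and $h_d(x_1)\ne0$ with positive probability. Otherwise a nonempty open set of vectors $v$ satisfies $v^\top x_1>0>v^\top x_2$. With positive probability all rows of $W_1$ lie in this set and all later weights are positive. Then $h_d(x_2)=0\ne h_d(x_1)$.

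\emph{Step 2: light tails.} Suppose $H$ is proper with all moments finite. Then $V=\sqrt S\xi+\sqrt2Z$ has all moments. Its density is $\theta\mapsto\E_\theta m(Y)\ge e^{L(\theta)}$, whose mean over $\|\theta\|=r$ is at least $G(r)$. Minimaxity would give $G(r)\ge cr^{-2N}$ for $r\ge1$, and hence $\E\|V\|^N=\infty$. So $\delta_H$ is not minimax.

\emph{Step 3: heavy tails.} Suppose $\int(1+s)^kH(ds)=\infty$. Write $\xi=\xi_ee+\xi_\perp$ with $\xi_\perp\perp e$. For weights $\Omega_r\ge0$ on $e^\perp$, indexed by $r\ge1$, put $X=\Omega_r(\sqrt s\xi_\perp+Z_\perp)$ and
\[
M_r(t)=\int_{e^\perp}m(te+z)\Omega_r(z)\,dz=\int\E\big[X\,\cN(t-\sqrt s\xi_e;1)\big]H(ds).
\]
For fixed $t$, the function $\epsilon_t(s)=\E[\cN(t-\sqrt s\xi_e;1)^2;\,\xi_e\ne0]^{1/2}$ is bounded and tends to zero as $s\to\infty$. We choose $\Omega_r$ and $\omega_r$ so that, uniformly in $r$ and $s$,
\begin{equation}\label{e:two}
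\E[X;\,\xi_e=0]\ge c\,\omega_r(s),\qquad
\E\big[X\,\cN(t-\sqrt s\xi_e;1);\,\xi_e\ne0\big]\le C\epsilon_t(s)\omega_r(s).
\end{equation}

If $H$ is proper, take $\Omega_r(z)=\min(\|z\|,r)^{2k}$ and $\omega_r(s)=\min(1+s,r^2)^k$. The first bound follows from Step 1, by restricting to $\|\xi_\perp\|\ge c$, $\|Z_\perp\|\ge1$ and $\xi_\perp^\top Z_\perp\ge0$. The second follows from Cauchy--Schwarz, since $\xi$ has all moments.

If $H$ is improper, then $\sigma_b>0$. Indeed, $\sigma_b=0$ and $d\ge3$ give $\Prob(\xi=0)>0$, and so $m(0)=\infty$. Take $\Omega_r(z)=1\{\|z\|\le r\}$ and $\omega_r(s)=\min\{1,r^2/(1+s)\}^{p/2}$. The event that the last hidden layer is inactive gives the first bound. For the second, condition on all weights except $b_d$. This fixes $\xi_e$, while the projection of $\sqrt s\xi_\perp+Z_\perp$ onto $\one\otimes\R^p$ is an isotropic Gaussian vector with variance $\asymp1+s$.

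In both cases $M_r(0)<\infty$, so $\int\omega_r\,dH<\infty$. As $r\to\infty$ this integral diverges, while its part over any bounded interval stays bounded. Hence $\int\epsilon_t\omega_r\,dH=o(\int\omega_r\,dH)$, and \eqref{e:two} gives
\[
M_r(t)/M_r(0)\longrightarrow e^{-t^2/2}.
\]
If the risk were bounded, Lemma \ref{l:nec}(a) would make $\log m$ Lipschitz with some constant $B$. Then $M_r(t)/M_r(0)\ge e^{-Bt}$, a contradiction for $t>2B$.
\end{proof}

\subsection{Proof of Theorem \ref{t:relu2}}
\begin{proof}
Choose $v$ and label the inputs so that $v^\top x_1<\dots<v^\top x_n$. Put $a_1=v^\top x_2$, and choose $a_k\in(v^\top x_k,v^\top x_{k+1})$ for $2\le k<n$. There are weights for which, on the design, unit $k<n$ of the last hidden layer has preactivation $v^\top x-a_k$, and any other unit has preactivation $-1$. It suffices that one unit in each earlier layer carry $v^\top x$ plus a large constant.

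Let $e=(-1,1,0,\dots,0)^\top/\sqrt2$. In a small neighbourhood of these weights, $\one$ and the features of units $2,\dots,n-1$ form a uniformly conditioned basis of $e^\perp$. Unit $1$ vanishes at $x_1$. Let $z$ be its preactivation at $x_2$. Varying its bias shows that the law of $z$, restricted to the neighbourhood, has density at least $c$ on some interval $(0,z_0)$. For such $z$,
\[
K_d\asymp z^2ee^\top+(I-ee^\top)
\]
in the semidefinite order. In particular $K_d$ is nonsingular.

Let $r=2^k$ with $k$ large, and put $\pi_k=H\{r^2\le1+s<4r^2\}$. For $s$ in this range and $1/r<z<z_0$, we have $I+sK_d\asymp r^2K_d$. Integrating $z^{-1}$ over this interval gives
\[
m(y)\ge c\,k\,\pi_kr^{-n}\exp\{-C(e^\top y)^2-C\|y\|^2/r^2\}.
\]
Hence $e^L\ge ck\pi_kr^{-n}$ on the disc $\{\theta\in e^\perp:\|\theta\|\le r\}$.

Suppose $\delta_H$ is minimax. Brownian motion started in the ball of radius $2r$ hits this disc with probability at least $c$, uniformly in $r$ by scaling. Since $e^{L/2}$ is positive and superharmonic, the bound on $e^L$ extends to that ball with a smaller constant. With $V$ as in Step 2 above, it follows that $\Prob(2^k\le\|V\|<2^{k+1})\ge ck\pi_k$ for $k\ge k_0$. That step also shows that $\E(1+S)^j=\infty$ for some $j$. For every $A\ge1$,
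\[
c\sum_{k\ge k_0}k\pi_k\min(4^k,A)^j\le\E\min(\|V\|^2,A)^j\le C\sum_{k\ge0}\pi_k\min(4^k,A)^j .
\]
As $A\to\infty$ the last sum diverges while each term stays bounded. The ratio of the first sum to the last therefore tends to infinity, a contradiction.
\end{proof}

\section{Proofs of Section 3}

After rescaling $s$ and rotating, assume $\bar\Sigma=\operatorname{diag}(\lambda_i)$ with $\min_i\lambda_i=1$. Then $D=\sum_i1/\lambda_i$.

\subsection{Proof of Theorem \ref{t:suff}}
\begin{proof}
All constants in Steps 1 and 2 are absolute.

\emph{Step 1: the case $\Sigma=\bar\Sigma$.} Put $u=1/(1+s)$ and $g_i(u)=\{\lambda_i-(\lambda_i-1)u\}^{-1}$. Each $g_i$ is nondecreasing with values in $[1/\lambda_i,1]$, and $\bar A=(I+s\bar\Sigma)^{-1}=\operatorname{diag}(ug_i)$. The marginal is
\begin{equation}\label{e:mbar}
\bar m(y)=(2\pi)^{-N/2}\int_0^1u^{a-1}e^{-Q(u)/2}\,du,\qquad Q(u)=\sum_iy_i^2ug_i(u).
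\end{equation}
Since $Q'=\sum_iy_i^2\lambda_ig_i^2$, the function $Q$ is convex, and $Q(0)=0$. Let $\av\cdot$ denote expectation under the normalized integrand, so that $\bar u=\av u$. Let $\beta\ge0$ be the value of this density at $u=1$. Integration by parts gives
\begin{equation}\label{e:ibp}
\av{uQ'}=2a-2\beta,\qquad\av{u^2Q'}=2(a+1)\bar u-2\beta .
\end{equation}
The integrand in \eqref{e:sure} equals
\[
\mathcal S=\sum_iy_i^2\big\{2\av{u^2g_i^2}-\av{ug_i}^2\big\}-2\sum_i\av{ug_i}.
\]

Fix $i$, and put $U=\av{u^2g_i^2}$ and $V=\bar u\av{ug_i^2}$. Chebyshev's association inequality gives $V\le U$. Also $\av{ug_i}\ge\bar u/\lambda_i$ and $\av{ug_i}\ge\av{ug_i^2}$, so $\av{ug_i}^2\ge V/\lambda_i$. Because $\lambda_i-1/\lambda_i\le2(\lambda_i-1)$,
\[
2U-\av{ug_i}^2\le2U-V/\lambda_i\le\lambda_i(2U-V).
\]
Summing over $i$ and using \eqref{e:ibp},
\begin{equation}\label{e:S}
\mathcal S\le2\av{u^2Q'}-\bar u\av{uQ'}-2D\bar u\le-2(D-a-2)\bar u .
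\end{equation}

Let $\mathcal D_0,\mathcal D_1,\mathcal D_2$ be the identity, the gradient and the Laplacian. Since $a\le N-2$, we have $\av{\|\bar Ay\|^2}\le\av{u^2Q'}\le2N\bar u$. Also $\av{\tr\bar A}\le N\bar u$. Therefore
\begin{equation}\label{e:size}
\|\mathcal D_j\bar m\|\le2(N\bar u)^{j/2}\bar m,\qquad j=0,1,2.
\end{equation}

\emph{Step 2: random $\Sigma$.} Fix a realization. For $t\in[0,1]$ put
\[
\Sigma_t=(1-t)\bar\Sigma+t\Sigma,\quad A=(I+s\Sigma_t)^{-1},\quad q=y^\top Ay,\quad F=\cN(y;A^{-1}).
\]
Then $\kappa^{-1}\bar A\preceq A\preceq\kappa\bar A\preceq\kappa uI$. Moreover $\pm(\Sigma-\bar\Sigma)\preceq(\kappa-1)\Sigma_t$, since this holds at $t=0$ and $t=1$. Hence $\partial_tA=-A^{1/2}BA^{1/2}$ with $\|B\|\le\kappa-1$, and $|\partial_tF|\le(\kappa-1)(N+q)F/2$. Differentiating $\nabla F=-AyF$ and $\Delta F=(\|Ay\|^2-\tr A)F$ gives
\[
\|\partial_t\mathcal D_jF\|\le C(\kappa-1)(\kappa u)^{j/2}(N+q)^{1+j/2}F
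\le CN(\kappa-1)(N\kappa u)^{j/2}e^{q/(4N)}F .
\]

Let $\Lambda=\kappa/(1-\frac1{2N})$. By convexity, $(1-\frac1{2N})q\ge Q(u)/\Lambda\ge Q(u/\Lambda)$. Thus
\[
e^{q/(4N)}F\le(2\pi)^{-N/2}\kappa^{N/2}(\det\bar A)^{1/2}e^{-Q(u/\Lambda)/2}.
\]
Substituting $u/\Lambda$ for $u$ gives
\[
\int u^{j/2}e^{q/(4N)}F\,dH_a\le\kappa^{N/2}\Lambda^{a+j/2}\av{u^{j/2}}\,\bar m .
\]
Here $\Lambda^{a+j/2}\le2\kappa^{N-1}$ and $\av{u^{j/2}}\le\bar u^{j/2}$. Integrating over $t$ and over $\Sigma$,
\begin{equation}\label{e:pert}
\|\mathcal D_jm-\mathcal D_j\bar m\|\le CN\eta\,(N\bar u)^{j/2}\bar m .
\end{equation}

The hypothesis implies $N\eta\le1/C_0$. For large $C_0$ we therefore have $\bar m/2\le m\le2\bar m$. By \eqref{e:size} and \eqref{e:pert}, the integrands in \eqref{e:sure} for $m$ and $\bar m$ differ by at most $CN^2\eta\bar u$. Together with \eqref{e:S}, this proves the risk bound.

\emph{Step 3: admissibility.} By \eqref{e:mbar}, $m(y)=O(\|y\|^{-2a})$. By Lemma \ref{l:nec}(a), $\nabla\log m$ is bounded. So (B1) applies when $a\ge N/2-1$.
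\end{proof}

\subsection{Proof of Theorem \ref{t:conv}}
\begin{proof}
We show that there are $j_0,r_0$ such that $m(2y)\ge4^{-a}m(y)$ whenever $j\ge j_0$, the rule is minimax, and $\|y\|\ge r_0$. The theorem follows by iteration.

Suppose not. Along a subsequence there are hyperpriors $H^j$ with minimax rules, and points $y_j$ with $r_j=\|y_j\|\to\infty$, such that
\begin{equation}\label{e:bad}
m_j(2y_j)<4^{-a}m_j(y_j).
\end{equation}
Constants below do not depend on $j$, which is taken large.

Let $\mu_j$ be the image of $(1+s)^{-N/2}H^j(ds)/G_j(r_j)$ under $x=r_j^2/(1+s)$. Then
\[
f_j(y):=\frac{m_j(r_jy)}{G_j(r_j)}=\int k_j(x,y)\,\mu_j(dx),\qquad
k_j(x,y)=\E\,\cN\Big(\sqrt x\,y;\ \frac x{r_j^2}I+\Big(1-\frac x{r_j^2}\Big)\Sigma_j\Big).
\]
The last covariance has eigenvalues in $[1/\kappa_j,C\kappa_j]$. Regularity therefore gives
\begin{equation}\label{e:k}
ce^{-Cx\|y\|^2}\le k_j(x,y)\le C(1+x\|y\|^2)^{-N-1},
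\end{equation}
and $k_j(x,y)\to\cN(\sqrt xy;\bar\Sigma)$ uniformly on compact subsets of $[0,\infty)\times\R^N$.

For $1\le x\le r_j^2$ put $\rho=r_j/\sqrt x\ge1$. By \eqref{e:k}, $m_j(y)\ge cG_j(r_j)\mu_j[0,x]e^{-C\|y\|^2/\rho^2}$. Take logarithms and then expectations at $\|\theta\|=\rho$. With Lemma \ref{l:nec}(b) this yields
\[
\mu_j[0,x]\le CG_j(\rho)/G_j(r_j)\le Cx^N .
\]
The bound $Cx^N$ extends to all $x\ge1$, since $\mu_j$ is carried by $[0,r_j^2]$. Along a further subsequence, $\mu_j\to\mu$ vaguely on $[0,\infty)$. The upper bound in \eqref{e:k} controls large $x$, so
\[
f_j(y)\to f(y)=\int\cN(\sqrt xy;\bar\Sigma)\,\mu(dx)
\]
locally uniformly on $y\ne0$. It also shows that $f_j\le Cr_j^{2N}$ everywhere, and that the $f_j$ are uniformly bounded outside any neighbourhood of the origin.

Consider
\[
\ell_j(\theta)=\E\log f_j(\theta+Z/r_j)=L_j(r_j\theta)-\log G_j(r_j),
\]
which has mean zero on the unit sphere. The bounds just obtained and the Gaussian tail of $Z$ give $\E f_j(\theta+Z/r_j)\to f(\theta)$ uniformly on that sphere. By Jensen's inequality $f$ is not identically zero, so $\mu\ne0$. The lower bound in \eqref{e:k} now gives $\log f_j(y)\ge-C(1+\|y\|^2)$. Consequently $\ell_j\to\log f$ locally uniformly away from the origin. Each $e^{\ell_j/2}$ is superharmonic by Lemma \ref{l:nec}(b), so $\sqrt f$ is superharmonic there.

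We can write $\sqrt f=g(\rho)$, where $\rho^2=y^\top\bar\Sigma^{-1}y$ and $g$ is smooth, positive and nonincreasing. Along an eigenvector with eigenvalue $1$ we have $\|\nabla\rho\|=1$ and $\Delta\rho=(D-1)/\rho$. Hence $g''+(D-1)g'/\rho\le0$. Choose $a'$ with $\max(D-2,0)<a'<a$. By (F), $f(2y)\ge4^{-a'}f(y)$ for all $y\ne0$. At a limit point of $y_j/r_j$ this contradicts \eqref{e:bad}.
\end{proof}

\subsection{Proof of Corollary \ref{c:crit}}
\begin{proof}
Regularity gives $\eta\to0$. For existence, apply Theorem \ref{t:suff} with $a=N/2-1$ in (a), and with $N/2<a<D-2$ in (b). When $\Sigma=\bar\Sigma$ we have $\eta=0$, so the first choice also covers $D=N/2+1$.

For nonexistence in (a), apply Theorem \ref{t:conv} with $a<N/2-1$, and then (B2). In (b), apply it with $a<N/2$, which makes $m$ nonintegrable.
\end{proof}

\section{Proofs of Section 4}

Constants depend only on $(\sigma_w,\sigma_b)$ unless indicated. All diagonal entries of $K_\ell$ and $\bar K_\ell$ lie in $J=[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. We use the Gaussian differentiation formula
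\[
d\,\E F(z)=\tfrac12\sum_{i,j}\E\,\partial_i\partial_jF(z)\,dK(i,j),\qquad z\sim N_n(0,K).
\]
Every derivative of $\tanh$ is bounded, and each entry of $\Psi(K)$ depends on a $2\times2$ block of $K$. So $\Psi$ is Lipschitz in $\|\cdot\|_{\max}$, with a constant independent of $n$.

\subsection{Proof of Lemma \ref{l:depth}}
\begin{proof}
\emph{Step 1: variances.} Let $V(q)=\sigma_b^2+\sigma_w^2\E\phi(\sqrt qZ)^2$. From $0\le z\phi(z)\phi'(z)\le\phi(z)^2$ we get $0\le qV'(q)\le V(q)-\sigma_b^2$. So $V$ is a contraction in the coordinate $\log q$, with ratio at most $\omega=\sigma_w^2/(\sigma_w^2+\sigma_b^2)$. Thus $q_*$ exists, is unique, and satisfies $|\bar K_\ell(i,i)-q_*|\le C\omega^\ell$.

\emph{Step 2: the map $T$.} For $q\in J$ and $0\le t\le2q$, define $T_q(t)$ like $T(t)$, with $q$ in place of $q_*$. The derivative $T_q'(t)=\sigma_w^2\E\phi'(z)\phi'(z')$ is Lipschitz in $(q,t)$ and bounded below by a positive constant. Hence
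\begin{equation}\label{e:Tq}
T_q(t)\ge e^{-C|q-q_*|}T(t),\qquad t\le q\wedge q_* .
\end{equation}
Since $\phi$ is odd, Mehler's formula gives
\[
T_{q_*}(t)=\sum_{k\ge1}\beta_k\{1-(1-t/q_*)^k\},\qquad\beta_k\ge0,\quad\sum_k\beta_k=q_*-\sigma_b^2 .
\]
As $\phi$ is not linear, $T$ is increasing and strictly concave on $[0,q_*]$, with $T(q_*)<q_*$ and
\[
T(t)=\chi t-\gamma t^2+O(t^3),\qquad\gamma>0.
\]
Extend $T$ by $T(t)=tT(q_*)/q_*$ for $t>q_*$. Then $T(t)/t$ is nonincreasing on $(0,\infty)$. Also $T_{q_*}\le T$ on $[0,2q_*]$, because $1-\varrho^k\le1-\varrho$ for $\varrho\in[-1,0]$. We write $T^k$ for the $k$th iterate.

\emph{Step 3: three inequalities.} For a pair $i\ne j$ let $\tau_\ell=\frac12\{\bar K_\ell(i,i)+\bar K_\ell(j,j)\}-\bar K_\ell(i,j)$. For a fixed subset of the design let $\nu_\ell$ be the least eigenvalue of the corresponding block of $\bar K_\ell$. If the subset contains the pair, then $\nu_\ell\le\tau_\ell$. We claim
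\begin{equation}\label{e:three}
\tau_{\ell+1}\le T(\tau_\ell)+C\omega^\ell,\qquad
\tau_{\ell+1}\le\chi e^{C\omega^\ell}\tau_\ell,\qquad
\nu_{\ell+1}\ge e^{-C\omega^\ell}T(\nu_\ell\wedge q_*).
\end{equation}

For the first, the block of the pair is within $C\omega^\ell$ of the covariance matrix with diagonal $q_*$ and off-diagonal entry $q_*-(\tau_\ell\wedge2q_*)$. Now use that $\Psi$ is Lipschitz.

For the second, let the pair have variances $q_1,q_2$ and correlation $\varrho$, and put $F_k(z)=\phi(\sqrt{q_k}z)$. Expand in Hermite polynomials and use $0\le1-\varrho^k\le k(1-\varrho)$. With norms in Gaussian $L^2$, this gives
\[
2\tau_{\ell+1}/\sigma_w^2\le\|F_1-F_2\|^2+2(1-\varrho)\|F_1'\|\,\|F_2'\|.
\]
Let $B$ be the maximum of $\E\phi'(\sqrt qZ)^2$ for $q$ between $q_1$ and $q_2$. Then $\sigma_w^2B\le\chi e^{C\omega^\ell}$ and $\|F_k'\|^2\le q_kB$. Since $\phi'$ decreases in $|z|$, Chebyshev's association inequality gives $\E Z^2\phi'(\sqrt qZ)^2\le B$. Hence $\|F_1-F_2\|^2\le B(\sqrt{q_1}-\sqrt{q_2})^2$. The right side above is therefore at most $2B\tau_\ell$.

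For the third, put $t=\nu_\ell\wedge q_*$. On the subset, write the Gaussian vector with covariance $\bar K_\ell$ as $z=z^0+\sqrt tZ$, with $Z$ independent of $z^0$. Its coordinates are independent given $z^0$. So the block of $\bar K_{\ell+1}$ dominates
\[
\sigma_w^2\,\E\operatorname{Cov}(\phi(z)\mid z^0)=\operatorname{diag}\big(T_{\bar K_\ell(i,i)}(t)\big),
\]
and \eqref{e:Tq} applies.

Since $T(\alpha t)\ge\alpha T(t)$ for $0\le\alpha\le1$, the third inequality iterates to
\begin{equation}\label{e:iter}
\nu_{\ell+k}\ge e^{-C\omega^\ell}T^k(\nu_\ell\wedge q_*).
\end{equation}
On $(0,q_*]$ we have $1/T(t)\le1/(\chi t)+C$, so $T^k(t)\ge\chi^k/(1/t+C\Gamma_k)$. Therefore
\begin{equation}\label{e:low}
\nu_k\ge\frac{c\chi^k}{1/\nu_\ell+\Gamma_k},\qquad\ell\in\{1,2\},\ k\ge\ell .
\end{equation}

\emph{Step 4: part (a).} Take the subset to be a pair. Its block of $K_1$ has determinant at least $\sigma_b^2\sigma_w^2\eps^2$, so $\nu_1\ge c\eps^2$. By \eqref{e:low}, $\nu_k\wedge q_*\ge\underline t_k:=c\chi^k/(\eps^{-2}+\Gamma_k)$.

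Every $\tau_k$ is at most $\bar t=2(\sigma_b^2+\sigma_w^2)$. The orbit of $\bar t$ under $T$ decreases, and $T(t+v)\le T(t)+v$ for $v\ge0$ whenever $0<T(t)\le t$. So \eqref{e:three} and \eqref{e:iter} give, for $1\le k\le d$,
\begin{equation}\label{e:sand}
e^{-C\omega^k}T^{d-k}(\underline t_k)\le\tau_d\le T^{d-k}(\bar t)+C\omega^k .
\end{equation}

Suppose $\chi=1$. On $(0,\bar t]$ the function $1/T(t)-1/t$ is at least $c$ and equals $\gamma+O(t)$. Hence $1/T^j(t)=1/t+\gamma j+O(\log(j+2))$, uniformly in $t$. With $k=\lceil\sqrt d\rceil$, \eqref{e:sand} gives
\[
\gamma d\,\tau_d=1+O\big((\eps^2d)^{-1}+d^{-1/2}\big).
\]

Suppose $\chi>1$. By strict concavity $T$ has a unique positive fixed point $t_d$, and $T'(t_d)<1$. It attracts compact subsets of $(0,\infty)$ at a geometric rate. Let $k_0$ be the least $k\ge1$ with $\eps^2\Gamma_k\ge1$. Then $\underline t_k\ge c$ for $k\ge k_0$, and $\chi^{d-k_0}\asymp\eps^2\Gamma_d$. With $k=\lceil(k_0+d)/2\rceil$, \eqref{e:sand} gives $|\tau_d-t_d|\le C(\eps^2\Gamma_d)^{-c}$.

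In both cases, (a) follows from $\bar K_d(i,j)=q_*-\tau_d+O(\omega^d)$ and Step 1.

\emph{Step 5: part (b).} Apply the second inequality in \eqref{e:three} to the pair $(x_1,x_n)$. It gives $\lambda_{\min}(\bar K_d)\le\tau_d\le C\eps^2\chi^d$. By interlacing, the second smallest eigenvalue is at least $\nu_d$ for the subset $\{x_1,\dots,x_{n-1}\}$. For this subset $\nu_2\ge c(n)>0$ by Lemma \ref{l:width}, whose proof does not use the present lemma. So \eqref{e:low} gives $\nu_d\ge c(n)\chi^d/\Gamma_d$.
\end{proof}

\subsection{Proof of Lemma \ref{l:width}}
\begin{proof}
By Hoeffding's inequality, an entry of $K_{\ell+1}-\Psi(K_\ell)$ exceeds $\sigma_w^2v$ in absolute value with probability at most $2e^{-wv^2/2}$. A union bound and the Lipschitz property of $\Psi$ give the first estimate.

\emph{Step 1: pairs.} Now let $\tau_\ell^{ij}=\frac12\{K_\ell(i,i)+K_\ell(j,j)\}-K_\ell(i,j)$. Condition on the layers before $\ell$. A unit of layer $\ell$ has values $z_i=\zeta_i+\sigma_bb$, where $\zeta$ is centered Gaussian with variances at most $\sigma_w^2$ and is independent of $b$. We have $|\phi(z)-\phi(z')|\ge|z-z'|e^{-|z|-|z'|}$. H\"older's inequality, with exponents $3/2$ and $3$, gives
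\begin{equation}\label{e:pair}
\E|\phi(z_i)-\phi(z_j)|^{-1/2}+\E|\phi(\zeta_i)-\phi(\zeta_j)|^{-1/2}\le C(\tau_\ell^{ij})^{-1/4}.
\end{equation}

For independent copies $X_1,\dots,X_k$ of a positive variable $X$, the arithmetic--geometric mean inequality and Jensen's inequality give
\begin{equation}\label{e:amgm}
\E\Big(\frac1k\sum_rX_r\Big)^{-M}\le(\E X^{-M/k})^k\le(\E X^{-\alpha})^{M/\alpha}\qquad\text{if }k\ge M/\alpha .
\end{equation}
Now $\tau_{\ell+1}^{ij}$ is the average of $n_\ell$ copies of $\frac12\sigma_w^2\{\phi(z_i)-\phi(z_j)\}^2$. Apply \eqref{e:amgm} with $\alpha=1/4$, and iterate from $\tau_1^{ij}\ge\sigma_w^2\eps^2/2$. This gives the unconditional bound
\begin{equation}\label{e:tau}
\E(\tau_{d-1}^{ij})^{-M'}\le(C^d/\eps^2)^{M'}\qquad\text{if }w\ge4M'.
\end{equation}

\emph{Step 2: one unit.} Take $\ell=d-1$, condition as before, and put $\tau=\min_{i\ne j}\tau_{d-1}^{ij}$ and $F=(\phi(z_i))_i$. We claim that every unit vector $v$ satisfies
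\begin{equation}\label{e:ball}
\E|v^\top F|^{-1/(2n)}\le C\tau^{-1/4}.
\end{equation}
Put $\alpha_i=\phi(\zeta_i)$ and $\beta=\phi(\sigma_bb)$. Then $F_i=(\alpha_i+\beta)/(1+\alpha_i\beta)$, so
\[
|v^\top F|\ge2^{-n}|P(\beta)|,\qquad P(\beta)=\sum_iv_i(\alpha_i+\beta)\prod_{j\ne i}(1+\alpha_j\beta).
\]
Let $\|P\|_1$ be the sum of the absolute values of the coefficients. Choose $i$ with $|v_i|\ge n^{-1/2}$. Evaluating the polynomial $x^nP(-1/x)$ at $x=\alpha_i$ gives
\[
\|P\|_1\ge n^{-1/2}(1-\alpha_i^2)\prod_{j\ne i}|\alpha_i-\alpha_j|.
\]
By H\"older's inequality over these $n$ factors, and \eqref{e:pair}, $\E\|P\|_1^{-1/(2n)}\le C\tau^{-1/4}$.

Next, $P$ has at most $n$ complex roots $r_k$. For $|\beta|\le1$,
\[
\frac{|P(\beta)|}{\|P\|_1}\ge\prod_k\frac{|\beta-r_k|}{1+|r_k|}\ge\prod_k\frac{\min(1,|\beta-\operatorname{Re}r_k|)}3,
\]
where the last step treats $|r_k|\ge2$ and $|r_k|<2$ separately. The variable $\beta$ has a bounded density and is independent of $P$. H\"older's inequality therefore gives $\E[|P(\beta)|^{-1/(2n)}\mid\zeta]\le C\|P\|_1^{-1/(2n)}$. This proves \eqref{e:ball}.

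The same argument applies with $\bar K_{d-1}$ in place of $K_{d-1}$. Its pairwise distances are positive because $\phi$ is injective. Hence $\E(v^\top F)^2>0$ in that case too, and $\bar K_d$ is positive definite.

\emph{Step 3: the whole layer.} Let the columns of $B$ be $n$ independent copies of $F$. Then $|\det B|$ is the product of the distances from each column to the span of the earlier ones. Each distance is at least $|v^\top F|$ for a unit vector $v$ determined by the earlier columns. So \eqref{e:ball} gives $\E|\det B|^{-1/(2n)}\le(C/\tau)^{n/4}$. Since $\lambda_{\min}(BB^\top)\ge n^{-2n}(\det B)^2$,
\[
\E\,\lambda_{\min}(BB^\top)^{-1/(4n)}\le(C/\tau)^{n/4}.
\]
The layer contains $k=\lfloor n_{d-1}/n\rfloor\ge4nM$ disjoint blocks of this kind. The eigenvalue $\lambda_{\min}(K_d)$ is at least $\sigma_w^2/(2n)$ times the average of their least eigenvalues. By \eqref{e:amgm} with $\alpha=1/(4n)$, the conditional mean of $\lambda_{\min}(K_d)^{-M}$ is at most $(C/\tau)^{n^2M}$. Summing \eqref{e:tau} over pairs, with $M'=n^2M$, gives the second estimate.

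Finally, fix the design and the depth. As $w\to\infty$, $\kappa\to1$ in probability. The matrix $K_d$ is bounded, so the second estimate bounds each moment of $\kappa$ for large $w$. Regularity follows by uniform integrability.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}
(a) Note that $N\ge5$. If $\chi<1$, then $\Gamma_d$ is bounded and the hypothesis cannot hold for large $C_1$. So let $\chi\ge1$. For large $C_1$ we have $c/d\le t_d<q_*$. The matrix $\bar\Sigma=K^\circ\otimes I_p$ then has $\lambda=t_d$ and $D\ge p(n-1)$. With $a$ as in Section 4.2, $D-a-2\ge1/4$. By Theorem \ref{t:suff}, it suffices to prove $\eta\le1/(4C_0N^2)$.

Put $\zeta=1/(100C_0N^2)$. On the event $\|K_d-K^\circ\|\le\zeta t_d$ we have $\kappa\le1+2\zeta$, and so $(\kappa-1)\kappa^{2N}\le4\zeta$. For large $C_1$, Lemma \ref{l:depth}(a) gives $\|\bar K_d-K^\circ\|_{\max}\le\zeta t_d/(2n)$. By Lemma \ref{l:width}, the event therefore fails with probability at most
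\[
2dn^2\exp\{-w/(C^dN^6)\}.
\]
We always have $\kappa\le Cn/t_d+Cn/\lambda_{\min}(K_d)$. Also $\eps^{-2}\le\Gamma_d\le C^d$. So Lemma \ref{l:width} gives $\E\kappa^{4N+2}\le e^{CdN^3}$. By Cauchy--Schwarz,
\[
\eta\le4\zeta+\exp\{CdN^3-w/(C^dN^6)\}\le5\zeta
\]
when $w\ge C_1^dN^9$ and $C_1$ is large.

(b) Take $c_1\le n^{-2}$, so that $\eps\le1/n$. The design of Lemma \ref{l:depth}(b) is then $\eps$-separated. For $\bar\Sigma=\bar K_d\otimes I_p$ and small $c_1$,
\[
D\le p\{1+nC(n)c_1\}\le3p/2<N/2+1,
\]
since $n\ge3$. Apply Lemma \ref{l:width} and Corollary \ref{c:crit}(a).
\end{proof}

\section{Proofs of Section 5}

\subsection{Proof of Lemma \ref{l:gain}}
\begin{proof}
We use the notation of \eqref{e:mbar}. Suppose $u_1\in(0,1]$ satisfies $u_1Q'(u_1)\le2a$. Let $\av\cdot_1$ be $\av\cdot$ conditioned on $u\le u_1$. Integrating the derivative of $u^a(u_1-u)e^{-Q/2}$ over $(0,u_1)$ gives
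\[
\av{(a-uQ'/2)(u_1-u)}_1=\av u_1\le u_1 .
\]
By convexity $a-uQ'(u)/2\ge a(1-u/u_1)$ on this interval. Hence $a\av{(1-u/u_1)^2}_1\le1$, and
\[
\bar u\ge\av u_1\ge u_1(1-a^{-1/2}).
\]

Define $v>0$ by $Nv^3=N-D+1+\sum_i\theta_i^2/\lambda_i$. If $v\ge1$, the lemma follows from minimaxity. Otherwise let $X=Q'(1-v)=\sum_i\alpha_iY_i^2$, where $\alpha_i=\lambda_i/\{1+v(\lambda_i-1)\}^2$. Since $1+v(\lambda_i-1)\ge\max(1,v\lambda_i)$,
\[
\alpha_i\le\min\Big\{\frac1v,\ \frac1{v^2\lambda_i},\ 1+\frac{1-1/\lambda_i}v\Big\}.
\]
It follows that $\E_\theta X\le N(1+v)$ and $\operatorname{Var}_\theta X\le4\E_\theta X/v\le8N^2v^2$. Take $u_1=\min(1-v,2a/X)$. Then
\[
1-\E_\theta\bar u\le a^{-1/2}+v+\E_\theta(X/N-1)_+\le7v.
\]
Theorem \ref{t:suff} now gives
\[
R(\theta,\delta_{H_a})\le N-(2D-N-5)\E_\theta\bar u\le7Nv+2(N-D)+5\le12Nv.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:high}}
\begin{proof}
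The inputs have norm one and are distinct with probability tending to one. By Mehler's formula, $\bar K_d(i,j)=k(x_i^\top x_j)$ for a fixed power series $k$ with nonnegative coefficients. It is smooth on $[-1,1]$, is not affine, and has $k'(0)>0$. So $\upsilon=k(1)-k(0)-k'(0)>0$. Let $X$ have rows $x_i^\top$.

We use El Karoui's theorem \cite[Theorem 2.1]{elk}. It requires $n\asymp n_0$, independent identically distributed standardized coordinates with more than four moments, and a kernel function that is $C^3$ near $0$ and $C^1$ near $1$. These conditions hold once $k$ is extended smoothly beyond $1$. Its conclusion is that
\[
\Big\|\bar K_d-\Big(k(0)+\frac{k''(0)}{2n_0}\Big)\one\one^\top-k'(0)XX^\top-\upsilon I\Big\|\to0\quad\text{in probability}.
\]
By Weyl's inequality, the $n-n_0-1$ smallest eigenvalues of $\bar K_d$ converge uniformly to $\upsilon$. For $\bar\Sigma=\bar K_d$ we therefore have, with probability tending to one,
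\[
\lambda\le2\upsilon,\qquad D\ge n/2+5/2,\qquad n-D+1\le2n/\psi .
\]
The Schur product theorem gives $\bar K_d\succeq k'(0)XX^\top$. So $\theta=X\beta$ satisfies $\theta^\top\bar K_d^{-1}\theta\le n_0/k'(0)$. By Lemma \ref{l:width}, $\eta\to0$ as $w\to\infty$. Apply Theorem \ref{t:suff} and Lemma \ref{l:gain} with $a=n/2+1/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{berger} J. O. Berger. Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.} 4:223--226, 1976.
\bibitem{br} J. O. Berger and C. Robert. Subjective hierarchical Bayes estimation of a multivariate normal mean: on the frequentist interface. \emph{Ann. Statist.} 18:617--651, 1990.
\bibitem{bsg} P. Bhagwat, W. E. Strawderman and E. I. George. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.
\bibitem{bock} M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3:209--218, 1975.
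\bibitem{brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42:855--903, 1971.
\bibitem{casella} G. Casella. Minimax ridge regression estimation. \emph{Ann. Statist.} 8:1036--1056, 1980.
\bibitem{cw} D. A. Coulson and M. T. Wells. Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673, 2026.
\bibitem{egels} P. Egels and I. Castillo. Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{J. Mach. Learn. Res.} 26(122):1--58, 2025.
\bibitem{elk} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38:1--50, 2010.
\bibitem{fsw} D. Fourdrinier, W. E. Strawderman and M. T. Wells. On the construction of Bayes minimax estimators. \emph{Ann. Statist.} 26:660--671, 1998.
\bibitem{hayou} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
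\bibitem{lp} H. Leeb and B. M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142:201--211, 2008.
\bibitem{ms} Y. Maruyama and W. E. Strawderman. A new class of generalized Bayes minimax ridge regression estimators. \emph{Ann. Statist.} 33:1753--1770, 2005.
\bibitem{matthews} A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. \emph{ICLR}, 2018.
\bibitem{neal} R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{polson} N. G. Polson and V. Ro\v{c}kov\'a. Posterior concentration for sparse deep learning. \emph{NeurIPS}, 2018.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{schoenholz} S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
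\bibitem{stein} C. M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9:1135--1151, 1981.
\bibitem{straw} W. E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann. Math. Statist.} 42:385--388, 1971.
\bibitem{xiao} L. Xiao, J. Pennington and S. S. Schoenholz. Disentangling trainability and generalization in deep neural networks. \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
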